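\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\bb}{{\bm{\beta}}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bc}{{\bm{c}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bh}{{\bm{h}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of likelihood consistency\\ for community detection with nodal information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodal covariates can be built into the stochastic block model by letting the
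community labels follow a multi-logistic regression. According to the main
results of Weng and Feng (2016), the maximum likelihood, variational and
profile likelihood methods then recover every label, and estimate the regression
coefficients efficiently, once the average degree grows faster than $\log n$. We
give a short, self-contained proof. All three methods are handled by one
likelihood inequality, which holds for all labelings and all parameter values at
once and needs no tail condition on the covariates. The original statement
requires one correction: the normal limit for the maximum likelihood estimator
holds if and only if no nontrivial permutation of the labels fixes the true
parameter. All the other conclusions hold without exception.
\end{abstract}

\section{Introduction.}

Many network data sets record attributes of the nodes together with the edges,
and both can carry information about the communities. \citet{weng2016} combined
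the two in the node-coupled stochastic block model (NSBM), where the edges follow
a stochastic block model \citep{holland1983} and the labels follow a
multi-logistic regression on the covariates. Their Theorem~1 asserts that maximum
likelihood recovers the communities exactly and estimates the regression
coefficients as well as if the labels were observed. Their Theorems~2 and~3
assert the same for the variational and profile likelihood
methods.\footnote{Statements and numbering refer to the arXiv version. Its
Theorem~4, on a semidefinite program used to start the algorithms, is a separate
result and is not treated here.}

The usual proof of such results goes back to \citet{bickel2009}. One writes a
population criterion in terms of a confusion matrix and obtains weak consistency
from a uniform concentration inequality. One then differentiates the criterion at
its maximum, and removes the remaining errors with a second, local concentration
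inequality. See \citet{zhao2012} and \citet{bickel2015} for profile likelihood,
and \citet{bickel2013} and \citet{brault2020} for maximum likelihood and its
variational approximation. The route is delicate because the criterion is not
globally Lipschitz \citep{vdpas2018}. Without covariates, \citet{cerqueira2023}
carried it through to the sharp recovery threshold, for positive connection
probabilities and candidate labelings with classes of linear size.
\citet{weng2016} take the same route. They quote both concentration inequalities,
and for the limit laws in their first two theorems they refer to an adaptation of
\citet{bickel2013}.

Another line of work bounds the square root of a likelihood ratio through the
Hellinger affinity \citep{lecam1973,wong1995}. See \citet{zhang2016},
\citet{kleijn2018} and \citet{jiang2021} for applications to block models with
special structure, and \citet{dreveton2023} for a related union bound in the
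presence of node attributes. We also borrow two devices from the weak consistency
proof of \citet{choi2012}: counting the possible values of the fitted connection
matrix, and pairing off nodes that a labeling wrongly puts together. Counts of
the latter kind, made at the true connection matrix, appear in
\citet{celisse2012} and \citet{mariadassou2015}.

In this paper, we show that these ingredients give exact recovery in one step. A
labeling with $m$ errors is at squared Hellinger distance of order at least $m$
times the average degree from the truth, summed over node pairs, \emph{whatever
connection matrix is fitted to it}. Only polynomially many matrices can be
fitted, so Markov's inequality and a union bound dispose of all wrong labelings
together. The population criterion, its derivatives, both concentration
inequalities and the preliminary consistency step all disappear. The covariates
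are handled by concavity, and the variational method by the Cauchy--Schwarz
inequality. The only outside results we use are laws of large numbers and the
central limit theorem.

Section~2 recalls the model. Section~3 states the likelihood inequality and the
three theorems, including the correction needed at symmetric parameters.
Section~4 contains a short discussion, and the Appendix gives complete proofs.

\section{Network Model with Nodal Information.}

\subsection{Node-coupled Stochastic Block Model.}

We observe the adjacency matrix $A$ of an undirected graph without loops on $n$
nodes, and covariates $\bx_1,\dots,\bx_n\in\mathbb{R}^p$ collected in a matrix
$X$. The labels $\bc=(c_1,\dots,c_n)\in\{1,\dots,K\}^n$ are hidden. Both $K\ge2$
and $p$ are fixed. For a symmetric $B\in[0,1]^{K\times K}$, coefficients
$\bb=(\bb_1,\dots,\bb_{K-1})\in\mathbb{R}^{(K-1)p}$ with $\bb_K=\bm{0}$, and a
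labeling $\be\in\{1,\dots,K\}^n$, put
\[
f_B(\be)=\prod_{i<j}B_{e_ie_j}^{A_{ij}}(1-B_{e_ie_j})^{1-A_{ij}},\qquad
g_\bb(\be)=\prod_i p_{e_i}(\bx_i;\bb),\qquad
p_k(\bx;\bb)=\frac{\exp(\bb_k^T\bx)}{\sum_l\exp(\bb_l^T\bx)},
\]
with $0^0=1$. The NSBM with true parameter $\bt_0=(\bb_0,B^0)$ specifies
\[
\text{(a)}\quad P(A\mid\bc)=f_{B^0}(\bc),\qquad\qquad
\text{(b)}\quad P(\bc\mid X)=g_{\bb_0}(\bc).
\]
Here $\bb_0$ is fixed and $B^0=\rho_n\bar B$, where $\bar B$ is fixed and
$\rho_n\to0$. For $\bt=(\bb,B)$, define
\[
L(\bt,\be)=f_B(\be)\,g_\bb(\be),\qquad L^*=\sup_\bt L(\bt,\bc).
\]
Thus $L^*$ is the best fit available to someone who knows the labels.

\begin{remark}
As in \citet{weng2016}, $A$ and $X$ need not be independent given $\bc$, so $L$
may be only a pseudo likelihood. The proofs use (a) and (b) separately.
\end{remark}

\subsection{Label Permutations.}

A permutation $\sigma$ of $\{1,\dots,K\}$ acts on labelings, and linearly on
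parameters, by
\[
(\sigma\be)_i=\sigma(e_i),\qquad (\sigma B)_{\sigma(a)\sigma(b)}=B_{ab},\qquad
(\sigma\bb)_{\sigma(k)}=\bb_k-\bb_{\sigma^{-1}(K)}.
\]
Then $f_{\sigma B}(\sigma\be)=f_B(\be)$ and $g_{\sigma\bb}(\sigma\be)=g_\bb(\be)$.
Summing over $k$ shows that $\sigma\bb=\bb$ exactly when $\bb_{\sigma(k)}=\bb_k$
for all $k$. The number of errors of a labeling and the symmetry group of the
truth are
\[
d(\be)=\min_\sigma\sum_i\ind\{\sigma(e_i)\ne c_i\},\qquad
\Gamma=\{\sigma:\ \sigma\bb_0=\bb_0,\ \sigma\bar B=\bar B\}.
\]
An estimate of $(\bt_0,\bc)$ is determined only up to a common permutation. We
always take a version whose labels agree with $\bc$ at the largest number of nodes.

\section{Likelihood Inference under NSBM.}

We work under the first two conditions of \citet{weng2016}.

\begin{condition}\label{cond:B}
The columns of $\bar B$ are distinct.
\end{condition}

Zero entries are allowed. The condition says that
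$\delta=\min_{a\ne b}\max_k|\bar B_{ak}^{1/2}-\bar B_{bk}^{1/2}|$ is positive.

\begin{condition}\label{cond:x}
The pairs $(c_i,\bx_i)$ are independent copies of a pair $(c,\bx)$, and
$\mathbb{E}(\bx\bx^T)$ is a (finite) positive definite matrix.
\end{condition}

Their third condition, a sub-exponential tail for $\|\bx\|_2$, will not be used.
We write $I=I(\bb_0)$ for the Fisher information in the multi-logistic regression
of $c$ on $\bx$, and set
\[
\pi_*=\tfrac12\min_kP(c=k)>0,\qquad \kappa=\pi_*^2\delta^2/8 .
\]

\subsection{A Uniform Likelihood Inequality.}

Everything follows from the next bound. It also covers the Poisson form of the
likelihood, which \citet{weng2016} use for the profile method. In that form the
data are generated as before, but $f_B(\be)$ is replaced in $L$ and $L^*$ by
$\prod_{i<j}B_{e_ie_j}^{A_{ij}}\exp(-B_{e_ie_j})$, with $B$ symmetric and
nonnegative.

\begin{proposition}\label{prop:key}
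Under NSBM and Conditions \ref{cond:B} and \ref{cond:x}, for either form of the
likelihood and with probability tending to one,
\begin{equation}\label{eq:key}
L(\bt,\be)\le L^*\exp\Big(9K^2\min\{n,\,d(\be)\log n\}-\kappa n\rho_n\,d(\be)\Big)
\quad\text{for all $\bt$ and $\be$.}
\end{equation}
\end{proposition}

Each error costs a multiple of the average degree, and refitting the parameters
wins back at most a multiple of $\log n$. The cost dominates when
\begin{equation}\label{eq:degree}
\kappa n\rho_n\ge10K^2\log n\quad\text{for all large $n$},
\end{equation}
and in particular under the assumption $n\rho_n/\log n\to\infty$ of
\citet{weng2016}. Indeed, \eqref{eq:key} then gives
$L(\bt,\be)\le n^{-4d(\be)}L^*$. For large $n$ there are at most
$K!(nK)^m\le n^{3m}$ labelings with $d(\be)=m\ge1$. Hence, with probability
tending to one,
\begin{equation}\label{eq:sum}
\sum_{\be:\,d(\be)\ge1}L(\bt,\be)\le\frac{2L^*}{n}\quad\text{for all $\bt$.}
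\end{equation}
Only the $K!$ labelings $\sigma\bc$ remain to be considered.

\subsection{Consistency of the Maximum Likelihood Estimator.}

The maximum likelihood estimates\footnote{Any choice of maximizers is allowed,
here and below. They exist with probability tending to one, as checked at the end
of the Appendix.} are
\[
\hat\bt=(\hat\bb,\hat B)=\argmax_\bt G(\bt),\qquad
\hat\bc=\argmax_\be L(\hat\bt,\be),\qquad\text{where }
G(\bt)=\sum_\be L(\bt,\be).
\]

\begin{theorem}\label{thm:mle}
Under NSBM, Conditions \ref{cond:B} and \ref{cond:x}, and \eqref{eq:degree}, the
following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] $P(\hat\bc=\bc)\to1$ and $\sqrt n(\hat\bb-\bb_0)=O_p(1)$.
\item[(ii)] If $\Gamma$ contains only the identity, then
$\sqrt n(\hat\bb-\bb_0)\dto N(\bm0,I^{-1})$.
\item[(iii)] Otherwise the convergence in (ii) is false, however $\hat\bb$ is
relabeled.
\end{itemize}
\end{theorem}

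Theorem~1 of \citet{weng2016} states the normal limit with no restriction on
$\Gamma$. Part (iii) shows that this cannot be right, and that (i) and (ii)
contain every case in which that statement is true. The exception is narrow, since
$\Gamma$ is trivial as soon as the $K$ true coefficient vectors are distinct. It
does occur, for instance, when $K=2$, $\bb_0=\bm0$ and
$\bar B_{11}=\bar B_{22}\ne\bar B_{12}$. The two leading terms of $G$ then have
overlapping peaks, and the maximizer of their sum is pulled between them. That
symmetric parameters contribute several leading terms was pointed out by
\citet{brault2020}.

\subsection{Consistency of the Variational Estimator.}

Let $\mathcal Q$ be the set of product distributions on $\{1,\dots,K\}^n$. The
mean-field method \citep{daudin2008} takes
\[
(\check\bt,\check Q)=\argmax_{\bt,\ Q\in\mathcal Q}J(\bt,Q),\qquad
\check\bc=\argmax_\be L(\check\bt,\be),\qquad\text{where }
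J(\bt,Q)=\sum_\be Q(\be)\log\frac{L(\bt,\be)}{Q(\be)}.
\]

\begin{theorem}\label{thm:var}
Under NSBM, Conditions \ref{cond:B} and \ref{cond:x}, and \eqref{eq:degree},
\[
P(\check\bc=\bc)\to1,\qquad\sqrt n(\check\bb-\bb_0)\dto N(\bm0,I^{-1}).
\]
\end{theorem}

No restriction on $\Gamma$ appears here, because a product distribution cannot
divide its mass among several of the labelings $\sigma\bc$ without also charging
wrong ones.

\subsection{Consistency of the Maximum Profile Likelihood Estimator.}

For either form of the likelihood, let
$(\tilde\bt,\tilde\bc)=\argmax_{\bt,\be}L(\bt,\be)$.

\begin{theorem}\label{thm:prof}
Suppose that NSBM and Conditions \ref{cond:B} and \ref{cond:x} hold.
\begin{itemize}
\item[(i)] If $n\rho_n\to\infty$, then
\[
P\Big(\frac1n\sum_i\ind\{\tilde c_i\ne c_i\}\le\frac{9K^2}{\kappa n\rho_n}\Big)\to1,
\qquad\|\tilde\bb-\bb_0\|_2=O_p\big((n\rho_n)^{-1/2}\big).
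\]
\item[(ii)] If \eqref{eq:degree} holds, then $P(\tilde\bc=\bc)\to1$ and
$\sqrt n(\tilde\bb-\bb_0)\dto N(\bm0,I^{-1})$.
\end{itemize}
\end{theorem}

Both rates in part (i) improve on those of \citet{weng2016}, which are
$(n\rho_n)^{-1/2}$ for the labels and $(n\rho_n)^{(1-\alpha)/(2\alpha)}$ for the
coefficients when $\mathbb{E}\|\bx\|_2^\alpha<\infty$ with $\alpha>1$.

\section{Discussion.}

The three methods behave alike because wrong labelings have negligible total
likelihood at every parameter value, so nothing has to be known about an
estimator before the bound is applied to it. We mention two limitations.
\begin{itemize}
\item[1.] The constant in \eqref{eq:degree} is far from sharp. The threshold for
exact recovery requires a finer analysis, such as that of \citet{cerqueira2023}
for the model without covariates.
\item[2.] Like the original theorems, ours concern global maximizers. They do not
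show that an iterative algorithm finds one.
\end{itemize}

\appendix
\section{Appendix}

\noindent\emph{\textbf{Notations and Preliminaries}}. Throughout, $n$ is large,
$\|\cdot\|$ is the Euclidean norm, and ``w.h.p.'' means with probability tending
to one. Put
\[
\psi(m)=\min\{n,m\log n\},\qquad f^*=\sup_Bf_B(\bc),\qquad g^*=\sup_\bb g_\bb(\bc),
\]
so that $L^*=f^*g^*$. By the law of large numbers, w.h.p.\ every community has at
least $\pi_*n+2$ nodes. We call such a $\bc$ \emph{regular}.

We first record some standard facts about multi-logistic regression; see
\citet{hjort1993} for this use of concavity. Let $\ell_\be(\bb)=\log g_\bb(\be)$.
Its gradient has blocks $\sum_i[\ind\{e_i=k\}-p_k(\bx_i;\bb)]\bx_i$ for $k<K$.
Its Hessian does not depend on $\be$. It equals $-\sum_iM(\bx_i;\bb)$, where
$\bh^TM(\bx;\bb)\bh$ is the variance of $\bh_k^T\bx$ when $k$ is drawn with
probabilities $p_k(\bx;\bb)$ and $\bh_K=\bm0$. This variance is continuous in
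$\bb$, is at most $\|\bh\|^2\|\bx\|^2$, and vanishes only if $\bh_k^T\bx=0$ for
all $k$. By Condition~\ref{cond:x}, $I(\bb)=\mathbb{E}M(\bx;\bb)$ is therefore
continuous and positive definite.

The law of large numbers holds uniformly for functions that are continuous in a
parameter ranging over a compact set and have an integrable envelope
\citep[Example~19.8]{vdv1998}. So $n^{-1}\sum_iM(\bx_i;\bb)\to I(\bb)$ uniformly
on $\|\bb-\bb_0\|\le1$. It follows that for some constant $\eta\in(0,1]$, w.h.p.,
for all $\be$ and $\bb$,
\begin{equation}\label{eq:curv}
\ell_\be(\bb)\le\ell_\be(\bb_0)+s_\be r-\eta n\min\{r,r^2\},
\qquad r=\|\bb-\bb_0\|,\quad s_\be=\|\nabla\ell_\be(\bb_0)\|.
\end{equation}
For $r\le1$ this is Taylor's formula, and concavity along rays from $\bb_0$
extends it to $r>1$.

The score $\nabla\ell_\bc(\bb_0)$ is a sum of i.i.d.\ centered vectors with
covariance $I$. Hence
\[
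Z_n=n^{-1/2}I^{-1}\nabla\ell_\bc(\bb_0)\dto N(\bm0,I^{-1}).
\]
With $|\bh|^2=\bh^TI\bh$, Taylor's formula gives, uniformly for bounded $\bh$,
\begin{equation}\label{eq:lan}
\ell_\bc(\bb_0+\bh/\sqrt n)=\ell_\bc(\bb_0)+\tfrac12|Z_n|^2-\tfrac12|\bh-Z_n|^2+o_p(1).
\end{equation}
Finally, changing the label of node $i$ moves the gradient by at most
$\sqrt2\|\bx_i\|$. If $\be$ differs from $\bc$ at $m$ nodes, the Cauchy--Schwarz
inequality thus gives
\begin{equation}\label{eq:score}
s_\be^2\le(1+m)\,nW_n,\qquad
W_n=\frac1n\Big(s_\bc^2+2\sum_{i=1}^n\|\bx_i\|^2\Big)=O_p(1).
\end{equation}

\begin{lemma}\label{lem:sep}
If $\bc$ is regular, then for every $\be$ and every symmetric nonnegative $B$,
\[
D(\be,B):=\sum_{i<j}\Big(\sqrt{B_{e_ie_j}}-\sqrt{B^0_{c_ic_j}}\Big)^2
\ge\kappa n\rho_n\,d(\be).
\]
\end{lemma}

\begin{proof}
Take a maximal collection of disjoint pairs $\{i,i'\}$ with $e_i=e_{i'}$ and
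$c_i\ne c_{i'}$, and let $q$ be the number of pairs. For each pair there is a
community $k$ with $|\bar B_{c_ik}^{1/2}-\bar B_{c_{i'}k}^{1/2}|\ge\delta$. It
contains at least $\pi_*n$ nodes $j\notin\{i,i'\}$. For each such $j$ we have
$B_{e_ie_j}=B_{e_{i'}e_j}$. Since $(z-u)^2+(z-v)^2\ge(u-v)^2/2$, the terms of $D$
indexed by $\{i,j\}$ and $\{i',j\}$ add up to at least $\rho_n\delta^2/2$. No term
is used more than twice, so $D\ge q\,\pi_*n\rho_n\delta^2/4$.

It remains to show that $2q\ge\pi_*d(\be)$. This is clear if $2q\ge\pi_*n$.
Otherwise every community contains an unpaired node. By maximality,
$c_i=\sigma(e_i)$ on the unpaired nodes for some map $\sigma$ of $\{1,\dots,K\}$
to itself. This map is onto, hence a permutation, and so $d(\be)\le2q$.
\end{proof}

\begin{lemma}\label{lem:edge}
For either form of $f$, w.h.p.,
$f_B(\be)\le f^*\exp\{8K^2\psi(d(\be))-\kappa n\rho_nd(\be)\}$ for all $B$ and $\be$.
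\end{lemma}

\begin{proof}
The case $d(\be)=0$ follows by relabeling. Condition on a regular $\bc$, and fix
$\be$ and $B$. The variable $\sqrt{f_B(\be)/f_{B^0}(\bc)}$ is a product of
independent factors indexed by $i<j$. With $u=B^0_{c_ic_j}$ and $v=B_{e_ie_j}$,
the mean of a factor is
\[
\sqrt{uv}+\sqrt{(1-u)(1-v)}\qquad\text{or}\qquad(1-u+\sqrt{uv})\exp\{(u-v)/2\}
\]
in the Bernoulli and Poisson forms respectively. Both are at most
$\exp\{-(\sqrt u-\sqrt v)^2/2\}$, by $\sqrt{(1-u)(1-v)}\le1-(u+v)/2$ and
$1+z\le\exp(z)$. Markov's inequality and Lemma~\ref{lem:sep} give
\begin{equation}\label{eq:markov}
P\Big(f_B(\be)>f_{B^0}(\bc)\exp\{t-\kappa n\rho_nd(\be)\}\ \Big|\ \bc\Big)\le\exp(-t/2).
\end{equation}

For a given $\be$, the maximum of $f_B(\be)$ over $B$ is attained at the matrix of
edge densities within and between the classes of $\be$ (put $0$ where there are no
node pairs). This matrix is determined by the edge counts, so it belongs to a list
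of at most $n^{2K^2}$ matrices that does not depend on $A$. For $m\ge1$, the number
of pairs $(\be,B)$ with $d(\be)=m$ and $B$ on the list of $\be$ is at most
\[
n^{2K^2}\min\{K^n,n^{3m}\}\le\exp\{3K^2\psi(m)\}.
\]
Apply \eqref{eq:markov} to each of them with $t=8K^2\psi(m)$. As
$f_{B^0}(\bc)\le f^*$, the asserted bound fails with conditional probability at most
$\sum_{m=1}^n\exp\{-K^2\psi(m)\}\le n^{-3}$.
\end{proof}

\begin{lemma}\label{lem:node}
W.h.p., $g_\bb(\be)\le g^*\exp\{K^2\psi(d(\be))\}$ for all $\bb$ and $\be$.
\end{lemma}

\begin{proof}
After relabeling, $\be$ differs from $\bc$ at exactly $m=d(\be)$ nodes. The case
$m=0$ is trivial. If $m\log n\ge n$, use
$g_\bb(\be)\le1=K^ng_{\bm0}(\bc)\le K^ng^*$.

Now let $1\le m<n/\log n$. W.h.p.\ $2W_n\le\eta^2\log n$, and then
\eqref{eq:score} gives $s_\be^2\le\eta^2nm\log n\le\eta^2n^2$. By \eqref{eq:curv},
\[
\ell_\be(\bb)-\ell_\be(\bb_0)\le s_\be^2/(4\eta n)\le m\log n .
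\]
Moreover $\mathbb{E}[1/p_c(\bx;\bb_0)]=K$, so by Markov's inequality
$\min_ip_{c_i}(\bx_i;\bb_0)\ge n^{-2}$ with probability at least $1-K/n$. On that
event $\ell_\be(\bb_0)-\ell_\bc(\bb_0)\le2m\log n$. Add the two bounds and use
$3\le K^2$.
\end{proof}

\noindent\emph{\textbf{Proof of Proposition \ref{prop:key}}}. Multiply the bounds
of Lemmas \ref{lem:edge} and \ref{lem:node}. \hfill$\Box$

\medskip
The last lemma concerns the problem with known labels. Let
$\Theta(t)=\{\bt:L(\bt,\bc)\ge\exp(-t)L^*\}$.

\begin{lemma}\label{lem:oracle}
Let $0\le t_n\le\log n$. Uniformly over $(\bb,B)\in\Theta(t_n)$,
\begin{equation}\label{eq:local}
n\|\bb-\bb_0\|^2+n^2\max_{a,b}\Big(\sqrt{B_{ab}}-\sqrt{B^0_{ab}}\Big)^2=O_p(1+t_n).
\end{equation}
If $t_n\to0$, then also $\sqrt n(\bb-\bb_0)=Z_n+o_p(1)$ uniformly over this set.
\end{lemma}

\begin{proof}
On $\Theta(t_n)$, both $\log(g^*/g_\bb(\bc))$ and $\log(f^*/f_B(\bc))$ are at most
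$t_n$. By \eqref{eq:curv}, $\eta n\min\{r,r^2\}\le s_\bc r+t_n$, where
$s_\bc=O_p(\sqrt n)$. This gives the bound on $\bb$. For the last assertion, put
$\bh=\sqrt n(\bb-\bb_0)$ and compare \eqref{eq:lan} at $\bh$ and at $Z_n$ to get
$\frac12|\bh-Z_n|^2\le t_n+o_p(1)$.

Let $N_{ab}$ be the number of node pairs with true labels $a$ and $b$, which is of
order $n^2$ for regular $\bc$. Let $B^*_{ab}$ be the edge density among them. With
$\KL$ the Bernoulli or Poisson Kullback--Leibler divergence, the inequality
$\log z\le z-1$ gives $\KL(u,v)\ge u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. Thus
\begin{equation}\label{eq:kl}
\log\frac{f^*}{f_B(\bc)}=\sum_{a\le b}N_{ab}\KL(B^*_{ab},B_{ab})
\ge\sum_{a\le b}N_{ab}\Big(\sqrt{B^*_{ab}}-\sqrt{B_{ab}}\Big)^2 .
\end{equation}
If $B^0_{ab}=0$ then $B^*_{ab}=0$. Otherwise
$\mathbb{E}[(\sqrt{B^*_{ab}}-\sqrt{B^0_{ab}})^2\mid\bc]
\le\mathrm{Var}(B^*_{ab}\mid\bc)/B^0_{ab}\le1/N_{ab}$. The bound on $B$ follows by
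the triangle inequality.
\end{proof}

\noindent\emph{\textbf{Proof of Theorem \ref{thm:mle}, parts (i) and (ii)}}. We
have $G(\hat\bt)\ge L^*$. By \eqref{eq:sum}, w.h.p.,
\[
L(\hat\bt,\hat\bc)\ge\max_\sigma L(\hat\bt,\sigma\bc)\ge\frac{L^*}{2\,K!}>\frac{2L^*}n .
\]
By \eqref{eq:sum} again $d(\hat\bc)=0$, that is, $\hat\bc=\bc$. So
$\hat\bt\in\Theta(\log(2\,K!))$, and Lemma~\ref{lem:oracle} completes part (i).

By \eqref{eq:local}, $(\bb,B/\rho_n)$ tends to $(\bb_0,\bar B)$ in probability,
uniformly over $\Theta(\log n)$. For $\sigma\notin\Gamma$, this set therefore
w.h.p.\ does not contain both $\hat\bt$ and $\sigma^{-1}\hat\bt$. Hence
$L(\hat\bt,\sigma\bc)=L(\sigma^{-1}\hat\bt,\bc)<L^*/n$. Writing
$S(\bt)=\sum_{\sigma\in\Gamma}L(\bt,\sigma\bc)$, we obtain, w.h.p.,
\begin{equation}\label{eq:S}
L^*\le G(\hat\bt)\le S(\hat\bt)+(K!+2)L^*/n .
\end{equation}
If $\Gamma$ is trivial, this says that $\hat\bt\in\Theta(t_n)$ with $t_n=O(1/n)$.
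Lemma~\ref{lem:oracle} gives part (ii). \hfill$\Box$

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{thm:var}}}. For regular $\bc$, split
the nodes into two sets that each meet every community. A product distribution
factors accordingly as $Q=Q_1\otimes Q_2$. The $K!$ labelings $\sigma\bc$ have
distinct restrictions $\sigma\bc^{(1)}$ to the first set, and distinct
restrictions $\sigma\bc^{(2)}$ to the second. By the Cauchy--Schwarz inequality,
\[
\sum_\sigma\sqrt{Q(\sigma\bc)}
=\sum_\sigma\sqrt{Q_1(\sigma\bc^{(1)})\,Q_2(\sigma\bc^{(2)})}\le1 .
\]
Now use Jensen's inequality, and bound the terms with $d(\be)\ge1$ by
Cauchy--Schwarz and \eqref{eq:sum}. W.h.p., for all $\bt$ and $Q\in\mathcal Q$,
\[
\exp\{J(\bt,Q)/2\}\le\sum_\be\sqrt{Q(\be)L(\bt,\be)}
\le\max_\sigma\sqrt{L(\bt,\sigma\bc)}+\sqrt{2L^*/n}.
\]
The point mass at $\bc$ lies in $\mathcal Q$, so
$J(\check\bt,\check Q)\ge\log L^*$. Therefore
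$L(\check\bt,\check\bc)\ge(1-\sqrt{2/n})^2L^*$. By \eqref{eq:sum} this forces
$\check\bc=\bc$, and then $\check\bt\in\Theta(t_n)$ with $t_n=O(n^{-1/2})$. Apply
Lemma~\ref{lem:oracle}. \hfill$\Box$

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{thm:prof}}}. Here
$L(\tilde\bt,\tilde\bc)\ge L^*$. In part (ii), \eqref{eq:sum} gives
$\tilde\bc=\bc$ and $\tilde\bt\in\Theta(0)$ w.h.p., and Lemma~\ref{lem:oracle}
applies. In part (i), \eqref{eq:key} gives $d(\tilde\bc)\le9K^2/(\kappa\rho_n)$
w.h.p., which is the first claim. Since $\tilde\bb$ maximizes $\ell_{\tilde\bc}$,
\eqref{eq:curv} and \eqref{eq:score} give the second:\footnote{Suppose
Condition~\ref{cond:x} is read as allowing infinite second moments, with only
$\mathbb{E}\|\bx\|^\alpha<\infty$ for some $\alpha\in(1,2)$. The original form of
part (i) still follows. The bound on $d(\tilde\bc)$ needs only
Lemma~\ref{lem:edge} and $g_\bb(\be)\le K^ng^*$. Inequality \eqref{eq:curv} is
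obtained by keeping in the Hessian only the nodes with $\|\bx_i\|$ below a large
constant. The Marcinkiewicz--Zygmund law (an i.i.d.\ centered sum with finite
$\alpha$-th moments is $o(n^{1/\alpha})$ almost surely) and H\"older's inequality
replace \eqref{eq:score} by
$s_{\tilde\bc}=O_p(n^{1/\alpha}\rho_n^{(1-\alpha)/\alpha})$. The resulting rate is
$(n\rho_n)^{(1-\alpha)/\alpha}$.}
\[
\min\{1,\|\tilde\bb-\bb_0\|\}\le\frac{s_{\tilde\bc}}{\eta n}
=O_p\big((n\rho_n)^{-1/2}\big).\tag*{$\Box$}
\]

\medskip
It remains to show that the exception in Theorem~\ref{thm:mle} is unavoidable.
None of the preceding proofs depends on this.

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{thm:mle}, part (iii)}}. Put
$H_n=\sqrt n(\hat\bb-\bb_0)$, and $w_\sigma=L(\hat\bt,\sigma\bc)/S(\hat\bt)$ for
$\sigma\in\Gamma$. We first check that $1/w_\sigma=O_p(1)$. As $\sigma$ fixes
$\bt_0$, the point $(\bb,B)=\sigma^{-1}\hat\bt$ satisfies \eqref{eq:local} with
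right side $O_p(1)$, just as $\hat\bt$ does. Then $\log(g^*/g_\bb(\bc))=O_p(1)$ by
\eqref{eq:curv} and \eqref{eq:lan}. With $u=B^*_{ab}$ and $v=B_{ab}$, the
chi-square bound on the divergence gives
\[
\KL(u,v)\le(\sqrt u-\sqrt v)^2\,\frac{(1+\sqrt{u/v})^2}{1-v}=O_p(n^{-2}).
\]
Here $u/v\to1$ in probability if $\bar B_{ab}>0$; otherwise $u=0$ and we read $u/v$
as $0$. By the identity in \eqref{eq:kl}, $\log(f^*/f_B(\bc))=O_p(1)$. Since
$S(\hat\bt)\le K!\,L^*$, the claim follows.

A permutation that fixes $\bb_0$ preserves the law of $c$ given $\bx$. It therefore
preserves the norm $|\bh|^2=\mathbb{E}\,\mathrm{Var}(\bh_c^T\bx\mid\bx)$. Since
$\ell_{\sigma\bc}(\bb)=\ell_\bc(\sigma^{-1}\bb)$, for $\sigma\in\Gamma$ the
expansion \eqref{eq:lan} holds for $\ell_{\sigma\bc}$ with $\sigma Z_n$ in place of
$Z_n$. Let $\bar Z_n=\sum_{\sigma\in\Gamma}w_\sigma\,\sigma Z_n$ and
$\bar\bb=\bb_0+\bar Z_n/\sqrt n$. These expansions, Jensen's inequality and
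\eqref{eq:S} yield
\[
\tfrac12|H_n-\bar Z_n|^2+o_p(1)
=\sum_{\sigma\in\Gamma}w_\sigma\big[\ell_{\sigma\bc}(\bar\bb)-\ell_{\sigma\bc}(\hat\bb)\big]
\le\log\frac{S(\bar\bb,\hat B)}{S(\hat\bt)}
\le\log\frac{G(\hat\bt)}{S(\hat\bt)}=o_p(1).
\]
So $H_n=\bar Z_n+o_p(1)$. All the vectors $\sigma Z_n$ have the same norm, and hence
\[
|H_n|^2=|Z_n|^2-\Delta_n+o_p(1),\qquad
\Delta_n=\tfrac12\sum_{\sigma,\tau\in\Gamma}w_\sigma w_\tau|\sigma Z_n-\tau Z_n|^2 .
\]
A permutation other than the identity fixes only a proper subspace of coefficient
vectors, and the limit law of $Z_n$ has a density. Together with
$1/w_\sigma=O_p(1)$, this gives $1/\Delta_n=O_p(1)$. Consequently
\[
\liminf_{n\to\infty}\ \mathbb{E}\big[\exp(-|H_n|^2)-\exp(-|Z_n|^2)\big]>0,
\]
and $H_n$ cannot have the same limit law as $Z_n$. Replacing $\hat\bb$ by
$\tau\hat\bb$, even for a random permutation $\tau$, does not help. When
$\tau\bb_0=\bb_0$ the norm $|H_n|$ is unchanged, and otherwise $\tau\hat\bb$ stays
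away from $\bb_0$. \hfill$\Box$

\medskip
\noindent\emph{\textbf{Existence of the Maximizers}}. All statements here hold
w.h.p. By \eqref{eq:curv}, $\ell_\be$ attains its supremum whenever $s_\be<\eta n$.
When $n\rho_n\to\infty$, \eqref{eq:key} and \eqref{eq:score} show that this covers,
after relabeling, every $\be$ with $\sup_\bt L(\bt,\be)\ge L^*$. So $L^*$ and the
profile maximum are attained. The arguments for Theorem~\ref{thm:mle}(i) and
Theorem~\ref{thm:var} apply to any $\bt$ with $G(\bt)\ge L^*$ or
$J(\bt,Q)\ge\log L^*$, and place a relabeling of it in the bounded set
$\Theta(\log n)$. Since $G$ and $J$ are upper semicontinuous and $\mathcal Q$ is
compact, their maxima are attained as well.

\begin{thebibliography}{99}

\bibitem[Bickel and Chen(2009)]{bickel2009}
\textsc{Bickel, P. J.} and \textsc{Chen, A.} (2009).
A nonparametric view of network models and Newman--Girvan and other modularities.
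\textit{Proceedings of the National Academy of Sciences}, \textbf{106} 21068--21073.

\bibitem[Bickel et~al.(2015)]{bickel2015}
\textsc{Bickel, P. J.}, \textsc{Chen, A.}, \textsc{Zhao, Y.}, \textsc{Levina, E.} and \textsc{Zhu, J.} (2015).
Correction to the proof of consistency of community detection.
\textit{The Annals of Statistics}, \textbf{43} 462--466.

\bibitem[Bickel et~al.(2013)]{bickel2013}
\textsc{Bickel, P.}, \textsc{Choi, D.}, \textsc{Chang, X.} and \textsc{Zhang, H.} (2013).
Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels.
\textit{The Annals of Statistics}, \textbf{41} 1922--1943.

\bibitem[Brault et~al.(2020)]{brault2020}
\textsc{Brault, V.}, \textsc{Keribin, C.} and \textsc{Mariadassou, M.} (2020).
Consistency and asymptotic normality of latent block model estimators.
\textit{Electronic Journal of Statistics}, \textbf{14} 1234--1268. arXiv:1704.06629.

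\bibitem[Celisse et~al.(2012)]{celisse2012}
\textsc{Celisse, A.}, \textsc{Daudin, J.-J.} and \textsc{Pierre, L.} (2012).
Consistency of maximum-likelihood and variational estimators in the stochastic block model.
\textit{Electronic Journal of Statistics}, \textbf{6} 1847--1899.

\bibitem[Cerqueira and Leonardi(2023)]{cerqueira2023}
\textsc{Cerqueira, A.} and \textsc{Leonardi, F.} (2023).
Optimal recovery by maximum and integrated conditional likelihood in the general stochastic block model.
\textit{arXiv:2311.10153}.

\bibitem[Choi et~al.(2012)]{choi2012}
\textsc{Choi, D. S.}, \textsc{Wolfe, P. J.} and \textsc{Airoldi, E. M.} (2012).
Stochastic blockmodels with a growing number of classes.
\textit{Biometrika}, \textbf{99} 273--284.

\bibitem[Daudin et~al.(2008)]{daudin2008}
\textsc{Daudin, J.-J.}, \textsc{Picard, F.} and \textsc{Robin, S.} (2008).
A mixture model for random graphs.
\textit{Statistics and Computing}, \textbf{18} 173--183.

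\bibitem[Dreveton et~al.(2023)]{dreveton2023}
\textsc{Dreveton, M.}, \textsc{Fernandes, F. S.} and \textsc{Figueiredo, D. R.} (2023).
Exact recovery and Bregman hard clustering of node-attributed stochastic block model.
\textit{arXiv:2310.19854}.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
\textsc{Hjort, N. L.} and \textsc{Pollard, D.} (1993).
Asymptotics for minimisers of convex processes.
Technical report. arXiv:1107.3806.

\bibitem[Holland et~al.(1983)]{holland1983}
\textsc{Holland, P. W.}, \textsc{Laskey, K. B.} and \textsc{Leinhardt, S.} (1983).
Stochastic blockmodels: First steps.
\textit{Social Networks}, \textbf{5} 109--137.

\bibitem[Jiang and Tokdar(2021)]{jiang2021}
\textsc{Jiang, S.} and \textsc{Tokdar, S. T.} (2021).
Consistent Bayesian community detection.
\textit{arXiv:2101.06531}.

\bibitem[Kleijn and van Waaij(2018)]{kleijn2018}
\textsc{Kleijn, B. J. K.} and \textsc{van Waaij, J.} (2018).
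Asymptotic uncertainty quantification for communities in sparse planted bi-section models.
\textit{arXiv:1810.09533}.

\bibitem[Le~Cam(1973)]{lecam1973}
\textsc{Le Cam, L.} (1973).
Convergence of estimates under dimensionality restrictions.
\textit{The Annals of Statistics}, \textbf{1} 38--53.

\bibitem[Mariadassou and Matias(2015)]{mariadassou2015}
\textsc{Mariadassou, M.} and \textsc{Matias, C.} (2015).
Convergence of the groups posterior distribution in latent or stochastic block models.
\textit{Bernoulli}, \textbf{21} 537--573.

\bibitem[van~der Pas and van~der Vaart(2018)]{vdpas2018}
\textsc{van der Pas, S. L.} and \textsc{van der Vaart, A. W.} (2018).
Bayesian community detection.
\textit{Bayesian Analysis}, \textbf{13} 767--796.

\bibitem[van~der Vaart(1998)]{vdv1998}
\textsc{van der Vaart, A. W.} (1998).
\textit{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Weng and Feng(2016)]{weng2016}
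\textsc{Weng, H.} and \textsc{Feng, Y.} (2016).
Community detection with nodal information.
\textit{arXiv:1610.09735}. Journal version: Community detection with nodal
information: Likelihood and its variational approximation, \textit{Stat} (2022).

\bibitem[Wong and Shen(1995)]{wong1995}
\textsc{Wong, W. H.} and \textsc{Shen, X.} (1995).
Probability inequalities for likelihood ratios and convergence rates of sieve MLEs.
\textit{The Annals of Statistics}, \textbf{23} 339--362.

\bibitem[Zhang and Zhou(2016)]{zhang2016}
\textsc{Zhang, A. Y.} and \textsc{Zhou, H. H.} (2016).
Minimax rates of community detection in stochastic block models.
\textit{The Annals of Statistics}, \textbf{44} 2252--2280.

\bibitem[Zhao et~al.(2012)]{zhao2012}
\textsc{Zhao, Y.}, \textsc{Levina, E.} and \textsc{Zhu, J.} (2012).
Consistency of community detection in networks under degree-corrected stochastic block models.
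\textit{The Annals of Statistics}, \textbf{40} 2266--2292.

\end{thebibliography}

\end{document}
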